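\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\SCC}{\mathbb{T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\DeclareMathOperator{\vect}{vect}

\title{A Short Proof that the Hegselmann-Krause Dynamics on the Circle Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note contains a short, self-contained proof that every Hegselmann-Krause (HK) system on the circle converges, provided that its influence radius is less than half the perimeter. This condition cannot be dropped.

The result is due to Hegarty, Martinsson, and Wedin~\cite{HMW14}; Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} gave two variants of their proof. All of these arguments, including the shortened one in~\cite[Section~6]{CFN15}, have three stages: (1)~a Lyapunov function $W$ shows that the moves of the agents tend to zero, (2)~an analysis of left and right neighbors shows that the influence graph stops changing, and (3)~the remaining linear iteration is treated with the Jordan normal form or with the theory of stochastic matrices.

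We dispense with stages (2) and (3). The decrease of $W$ comes from expanding one quadratic polynomial~$Q_t$ (Section~\ref{sec:lyapunov}). The same expansion shows that $W(t)$ exceeds the infimum of $Q_t$ by at most a constant times $W(t)-W(t+1)$, and this infimum has only finitely many possible values (Section~\ref{sec:inf}). These two facts force $W$, and hence the positions, to converge exponentially fast (Section~\ref{sec:conv}). The only tool is the Cauchy-Schwarz inequality; the eventual stability of the influence graph is neither used nor proved. Since the cyclic order of the agents plays no role, the proof also covers flat tori of any dimension when the radius is less than half the shortest period (Section~\ref{sec:tori}). The case of tori was posed as an open problem in~\cite[Section~4]{HMW14}.

Several of the ingredients are known. Proposition~\ref{prop:W} goes back to Roozbehani, Megretski, and Frazzoli~\cite{RMF08} in Euclidean space. Its proof on the circle in~\cite{HMW14}, which follows~\cite{BBCN13}, already uses $Q_t$ up to diagonal terms. Proposition~\ref{prop:gap} is a counterpart of Martinsson's spectral bound on the ``active energy'' in Euclidean space~\cite{Mar15}. It is an inequality of Polyak-\L{}ojasiewicz type, and deducing exponential convergence from such inequalities is standard in optimization~\cite{Pol63}, also for minima of finitely many quadratic functions~\cite{LP18}. Yamasaki and Tanaka~\cite{YT24} applied the \L{}ojasiewicz inequality to smooth variants of the HK dynamics in Euclidean space. Our contribution is to observe that this method, in a completely elementary form, replaces all the geometric work on the circle.

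\subsection*{Notation}
\subsubsection*{The circle}
We write $\SCC=\IR/p\IZ$ for the circle of perimeter $p>0$. For $\xb,\yb\in\SCC$, the representative of $\yb-\xb$ in $\left]-p/2,p/2\right]$ is denoted by $\vect(\xb,\yb)$. No representative has a smaller absolute value, and $\delta(\xb,\yb)=|\vect(\xb,\yb)|$ is the distance between $\xb$ and $\yb$.

\subsubsection*{The HK dynamics on the circle}
Fix an influence radius $r$ with $0\leq r<p/2$, and let $\xb_i(t)\in\SCC$ be the position of agent $i\in[n]$ at time $t\in\IN$. Put
$$ d_{ij}(t)=\vect\big(\xb_i(t),\xb_j(t)\big) \quad\text{and}\quad N_i(t)=\{j\in[n] : |d_{ij}(t)|\leq r\}\,. $$
Starting from arbitrary positions, the agents move according to
\begin{equation}\label{eq:hk}
\xb_i(t+1)=\xb_i(t)+v_i(t) \pmod p\,, \qquad\text{where}\quad v_i(t)=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}d_{ij}(t)\,.
\end{equation}
The links of the \emph{influence graph} form the set of ordered pairs $E_t=\{(i,j): j\in N_i(t)\}$. This set is symmetric and contains every loop $(i,i)$. Because $r<p/2$,
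\begin{equation}\label{eq:anti}
d_{ji}(t)=-d_{ij}(t) \quad\text{for all } (i,j)\in E_t\,.
\end{equation}
We write $\lVert\cdot\rVert$ for the Euclidean norm, and drop $t$ from $d_{ij}(t)$, $N_i(t)$, and $v(t)=(v_1(t),\dots,v_n(t))$ when the time is fixed.

\section{Lyapunov function}\label{sec:lyapunov}

Consider the usual Lyapunov function
$$ W(t)=\sum_{(i,j)\in[n]^2}\min\big(r^2,\,d_{ij}(t)^2\big) $$
together with the following polynomial in $u\in\IR^n$:
$$ Q_t(u)=\sum_{(i,j)\in E_t}\big(d_{ij}(t)+u_j-u_i\big)^2+\sum_{(i,j)\notin E_t}r^2\,. $$
One may think of $Q_t(u)$ as the energy after each agent $i$ has moved by $u_i$, with the links of time $t$ kept in place. By definition $Q_t(0)=W(t)$. The number $d_{ij}+v_j-v_i$ is a representative of $\xb_j(t+1)-\xb_i(t+1)$, so a term-by-term comparison gives $W(t+1)\leq Q_t(v)$.

By (\ref{eq:anti}) and (\ref{eq:hk}),
$$ \sum_{(i,j)\in E_t}d_{ij}\,(u_j-u_i)=-2\sum_{(i,j)\in E_t}d_{ij}\,u_i=-2\sum_{i\in[n]}|N_i|\,v_iu_i\,. $$
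Expanding the squares in $Q_t$ therefore yields, for every $u\in\IR^n$,
\begin{equation}\label{eq:expand}
W(t)-Q_t(u)=4\sum_{i\in[n]}|N_i|\,v_iu_i-D(u)\,,\qquad\text{where}\quad D(u)=\sum_{(i,j)\in E_t}(u_j-u_i)^2\,.
\end{equation}

\begin{prop}\label{prop:W}
For all $t\in\IN$, we have $W(t)-W(t+1)\geq 4\lVert v(t)\rVert^2$.
\end{prop}

\begin{proof}
Taking $u=v$ in (\ref{eq:expand}), we get
$$ W(t)-W(t+1)\geq W(t)-Q_t(v)=\sum_{(i,j)\in E_t}\big(2v_i^2+2v_j^2-(v_j-v_i)^2\big)=\sum_{(i,j)\in E_t}(v_i+v_j)^2\,. $$
The loops alone contribute $4\lVert v\rVert^2$ to the last sum.
\end{proof}

\section{The infimum of the quadratic polynomial}\label{sec:inf}

Let
$$ m(t)=\inf_{u\in\IR^n}Q_t(u)\,, $$
so that $0\leq m(t)\leq Q_t(0)=W(t)$. This number does not depend on the exact positions, but only on which links are present and on how they wind around the circle.

\begin{prop}\label{prop:finite}
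The sequence $\big(m(t)\big)_{t\in\IN}$ takes finitely many values.
\end{prop}

\begin{proof}
Let $x_i$ be the representative of $\xb_i(t)$ in $\left[0,p\right[$. Then $d_{ij}=x_j-x_i+\lambda_{ij}$ with $\lambda_{ij}\in\{-p,0,p\}$, and the substitution $z=x+u$ gives
$$ m(t)=\inf_{z\in\IR^n}\sum_{(i,j)\in E_t}(z_j-z_i+\lambda_{ij})^2+\sum_{(i,j)\notin E_t}r^2\,. $$
There are finitely many choices for $E_t$ and the $\lambda_{ij}$.
\end{proof}

\begin{prop}\label{prop:gap}
For all $t\in\IN$, we have $W(t)-m(t)\leq 4n^4\lVert v(t)\rVert^2$.
\end{prop}

\begin{proof}
We bound $W(t)-Q_t(u)$ for an arbitrary $u\in\IR^n$. Adding a constant to $u$ on a connected component of the influence graph does not change $Q_t(u)$, so we may assume that $u$ vanishes somewhere in each component. Every agent $i$ is then joined to a zero of $u$ by a simple path with fewer than $n$ links, and the Cauchy-Schwarz inequality along this path gives $u_i^2\leq nD(u)$. Hence $\lVert u\rVert^2\leq n^2D(u)$. Since $|N_i|\leq n$, it follows from (\ref{eq:expand}) that
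\[ W(t)-Q_t(u)\leq 4n\lVert v\rVert\,\lVert u\rVert-\frac{\lVert u\rVert^2}{n^2}
=4n^4\lVert v\rVert^2-\Big(2n^2\lVert v\rVert-\frac{\lVert u\rVert}{n}\Big)^2\leq 4n^4\lVert v\rVert^2\,. \qedhere \]
\end{proof}

\section{Convergence on the circle}\label{sec:conv}

\begin{thm}\label{thm:main}
Every HK system on the circle with $n$ agents and influence radius $r<p/2$ converges. Moreover, each agent is within distance $O(\varrho^t)$ of its limit at time $t$, where $\varrho=1-1/(2n^4)$ and the implied constant may depend on $n$, $p$, $r$, and the initial positions.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:W}, the nonnegative sequence $W(t)$ is nonincreasing; let $W(\infty)$ be its limit. Propositions~\ref{prop:W} and~\ref{prop:gap} give
\begin{equation}\label{eq:key}
0\leq W(t)-m(t)\leq n^4\big(W(t)-W(t+1)\big)\,.
\end{equation}
The right-hand side tends to $0$, so $m(t)$ tends to $W(\infty)$. By Proposition~\ref{prop:finite}, $m(t)$ is then \emph{equal} to $W(\infty)$ for all large $t$. For such $t$, inequality (\ref{eq:key}) can be rewritten as
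$$ W(t+1)-W(\infty)\leq\big(1-n^{-4}\big)\big(W(t)-W(\infty)\big)\,. $$
As $1-n^{-4}\leq\varrho^2$, another use of Proposition~\ref{prop:W} shows that
$$ 4\lVert v(t)\rVert^2\leq W(t)-W(\infty)=O\big(\varrho^{2t}\big)\,. $$
Thus each series $\sum_t v_i(t)$ converges absolutely, with tails in $O(\varrho^t)$, and the theorem follows from~(\ref{eq:hk}).
\end{proof}

The update rule also makes sense for $r=p/2$, but convergence then fails: two antipodal agents have $d_{12}=d_{21}=p/2$, so both advance by $p/4$ at every step. The condition $r<p/2$, which is also used in~\cite{HMW14} and~\cite{CFN15}, is therefore sharp.

\section{Convergence on flat tori}\label{sec:tori}

Let $\Lambda$ be a lattice of full rank in $\IR^k$, and equip $\IR^k/\Lambda$ with the distance induced by the Euclidean norm. Suppose that all nonzero vectors of $\Lambda$ are longer than $2r$. Agents $i$ and $j$ are linked when their distance is at most $r$. In that case $\xb_j(t)-\xb_i(t)$ has exactly one representative $d_{ij}(t)\in\IR^k$ of norm at most $r$, and (\ref{eq:hk}), read modulo $\Lambda$, defines the HK dynamics on the torus.

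\begin{thm}
If all nonzero vectors of $\Lambda$ are longer than $2r$, then every HK system on $\IR^k/\Lambda$ with influence radius $r$ converges.
\end{thm}

\begin{proof}
Identity (\ref{eq:anti}) holds by the uniqueness of $d_{ij}$. Define $W$ with the squared distances on the torus, take $u\in(\IR^k)^n$, and read products of vectors as scalar products. In Proposition~\ref{prop:finite}, choose the $x_i$ in a fixed bounded fundamental domain. For $(i,j)\in E_t$, the lattice vector $\lambda_{ij}=d_{ij}-x_j+x_i$ then lies in a fixed bounded set, and so has finitely many possible values. The remaining steps of Sections~\ref{sec:lyapunov}--\ref{sec:conv} are unchanged.
\end{proof}

\end{document}
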